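# A Short Convergence Proof for Asynchronous Stochastic Optimization in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asynchronous saddle point method of Bedi, Koppel, and Rajawat for multi-agent risk minimization under proximity constraints. Their main theorem bounds the expected sub-optimality and constraint violation accumulated over $T$ steps by $\mathcal O(\sqrt T)$ and $\mathcal O(T^{3/4})$. We give a short, self-contained proof that rests on one inequality, applied once at an optimal multiplier and once at zero. The proof improves the second bound to $\mathcal O(\sqrt T)$, which is the exact worst-case order. It holds for every fixed value of the dual regularizer, including zero, and accounts for the dependence between the iterates and reused samples.

## I. Introduction

Nodes in sensor and wireless networks receive data from different distributions and process it at different speeds. The first difference motivates replacing consensus by proximity constraints [2]. To accommodate the second, Bedi, Koppel, and Rajawat [1] run a stochastic Arrow–Hurwicz method in which each node has its own bounded delay. Their Theorem 1 gives $\mathcal O(\sqrt T)$ sub-optimality and $\mathcal O(T^{3/4})$ constraint violation.

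The proof in [1] takes more than forty numbered displays and follows the regularization technique of Mahdavi, Jin, and Yang [3]. It bounds the mean square of the Lagrangian gradient and uses this to estimate how far the iterates move during a delay. It then tunes the regularizer to cancel the resulting errors and maximizes over a comparison multiplier. Dual regularization also underlies later work on delayed feedback [4] and compressed communication [5].

Violation of order $\sqrt T$ is known for other algorithms. Liu, Xiao, and Zhang [6] obtain it for an augmented Lagrangian method with one fixed delay, bounded subgradients, and a point that is strictly feasible for every realized constraint. Without delays, the existence of a Lagrange multiplier suffices for the methods of Neely and Yu [7], Xu [8], and Madavan and Bose [9].

In this paper we prove the theorem of [1], for the same algorithm and step size, without any of the four steps above. The ingredients have precedents:

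- The overall plan, in which one inequality first bounds the multipliers and is then reused, is that of [9], which credits [8]. This is the closest earlier argument.
- Reading the violation off the dual recursion is the virtual queue argument, as in [7].
- Absorbing delay errors into the negative term of the projection inequality comes from delayed mirror descent [10], [11].
- Conditioning on an earlier time is standard for dependent data [12].

Our contribution is to combine these so that node-dependent delays, reused samples, and unbounded multipliers are handled in one step, using only second moments.

Sections II and III recall the problem and the method. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Multi-Agent Optimization with Proximity Constraints

Let $\mathcal G=(V,\mathcal E)$ be a network with $N$ nodes and $M$ directed edges. Node $i$ chooses $x^i$ in a compact convex set $\mathcal X\subset\mathbb R^p$, observes a random vector $\theta^i$, and incurs a loss $f^i(x^i,\theta^i)$. We write $R$ for the diameter of $\mathcal X^N$.

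Edge $(i,j)$ carries a proximity function $h^{ij}(x^i,x^j,\theta^i,\theta^j)$ and a tolerance $\gamma_{ij}$. As the node updates of [1] presuppose, both directions of an edge carry the same function. All these functions are convex in the decision variables, and $\nabla$ denotes the gradient or a fixed measurable choice of subgradient.

Put $f(x,\theta)=\sum_i f^i(x^i,\theta^i)$, and let $h(x,\theta)\in\mathbb R^M$ have entries $h^{ij}-\gamma_{ij}$. With $F(x)=\mathbb E f(x,\theta)$ and $H(x)=\mathbb E h(x,\theta)$, the problem is

$$
x^*\in\operatorname*{argmin}_{x\in\mathcal X^N}F(x)\quad\text{subject to}\quad H(x)\le0. \tag{1}
$$

Its Lagrangian is $\mathcal L(x,\lambda)=F(x)+\langle\lambda,H(x)\rangle$.

**Remark 1.** The proofs treat $h$ simply as a vector of convex functions. They therefore also cover the neighborhood constraints of [1, Remark 1].

## III. Asynchronous Saddle Point Method

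The nodes receive independent streams of i.i.d. samples $\theta^i_1,\theta^i_2,\dots$. At step $t$, the available information from node $i$ dates from time $[t]_i\in\{1,\dots,t\}$. The delays are independent of the data, so we condition on them and treat them as deterministic. These conventions give the delayed sample the law of $\theta$, as the analysis in [1] also requires.

Define

$$
y_t=(x^i_{[t]_i})_{i\in V},\qquad \theta_{[t]}=(\theta^i_{[t]_i})_{i\in V},\qquad f_t=f(\cdot,\theta_{[t]}),\qquad h_t=h(\cdot,\theta_{[t]}),
$$

and $\mathcal L_t(x,\lambda)=f_t(x)+\langle\lambda,h_t(x)\rangle$. Given a step size $\epsilon$ and a regularizer $\delta\ge0$, put $\rho=1-\epsilon^2\delta$. Starting from a fixed $x_1\in\mathcal X^N$ and $\lambda_1=0$, the method is

$$
x_{t+1}=\mathcal P_{\mathcal X^N}\big[x_t-\epsilon\nabla_x\mathcal L_t(y_t,\lambda_t)\big], \tag{2}
$$

$$
\lambda_{t+1}=\big[\rho\lambda_t+\epsilon h_t(y_t)\big]_+ . \tag{3}
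$$

Here $\mathcal P$ is Euclidean projection. This is Algorithm 1 of [1] in stacked form, with the tolerances included in $h$ as in Appendix 0 of that paper.

## IV. Convergence in Expectation

We work under the six assumptions of [1].

**Assumption 1** (*Network connectivity*). $\mathcal G$ is symmetric and connected.

**Assumption 2** (*Existence of optima*). Problem (1) has a primal-dual optimal pair $(x^*,\lambda^*)\in\mathcal X^N\times\mathbb R^M_+$. Thus

$$
H(x^*)\le0,\qquad \mathcal L(x,\lambda^*)\ge F(x^*)\quad\text{for all }x\in\mathcal X^N. \tag{4}
$$

**Assumption 3** (*Gradient moments*). For arbitrary $x$, $\mathbb E\|\nabla_{x^i}f^i\|^2\le\sigma_f^2$ and $\mathbb E\|\nabla_{x^i}h^{ij}\|^2\le\sigma_h^2$.

**Assumption 4** (*Constraint moments*). For $x\in\mathcal X^N$, $\mathbb E(h^{ij})^2\le\sigma_\lambda^2$.

**Assumption 5** (*Lipschitz continuity*). $F$ is $L_f$-Lipschitz.

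**Assumption 6** (*Bounded delay*). There is an integer $\tau$ with $t-[t]_i\le\tau$ for all $i$ and $t$.

Connectivity will not be needed. Throughout, $\epsilon=1/\sqrt T$ and $T\ge2\delta$, so that $\rho\in[\frac12,1]$. The choice of $\delta$ in [1, Appendix B] also forces $T\ge2\delta$.

Write $s=s(t)=\max\{1,t-\tau\}$ for the start of the delay window, and let $\mathcal F_s$ be generated by the samples with time index below $s$. Then $(x_s,\lambda_s)$ is $\mathcal F_s$-measurable, while $\theta_{[t]}$ is independent of $\mathcal F_s$.

Let $G_t$ be the largest of $\|\nabla f_t\|$, $\|\nabla h_t\|$ (operator norm), and $\|h_t\|$ at the three points $y_t,x_s,x^*$. Assumptions 3 and 4 enter only through the bound

$$
\mathbb E[G_t^2\mid\mathcal F_s]\le\sigma^2, \tag{5}
$$

where $\sigma$ does not depend on $t$, $T$, $\tau$, or $\delta$. In [1] the moment bounds are taken to remain valid at the iterates, which is what (5) expresses. Appendix 0 derives (5) from the assumptions as stated, using Assumption 3 only at fixed points in a neighborhood of $\mathcal X^N$.

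**Remark 2.** A sample may be used in several consecutive steps, so $\lambda_t$ can depend on $\theta_{[t]}$. Appendix B of [1] treats $\lambda_t$ as fixed when averaging over that sample. We avoid this step by returning to time $s$ before taking expectations. See [13] for related dependence issues in asynchronous gradient descent.

The first lemma contains all the work.

**Lemma 1.** *Let Assumptions 1–6 hold, and define*

$$
K=2(\tau+1)^2\sigma^2,\qquad B(\lambda)=R^2+(1+\delta)\|\lambda\|^2+K\big[1+R+4(1+\|\lambda\|)^2\big].
$$

*For every fixed $\lambda\in\mathbb R^M_+$ and $0\le n\le T$,*

$$
\mathbb E\|\lambda_{n+1}-\lambda\|^2+2\epsilon\sum_{t=1}^n\mathbb E\big[\mathcal L(x_{s(t)},\lambda)-F(x^*)\big]
\le B(\lambda)+\frac{K-\delta}{T}\sum_{t=1}^n\mathbb E\|\lambda_t-\lambda\|^2. \tag{6}
$$

*Proof:* See Appendix A.

At $\lambda=\lambda^*$ the sum on the left is nonnegative, so (6) becomes a recursion for the multipliers alone.

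**Lemma 2.** *Let Assumptions 1–6 hold, and put $c=[K-\delta]_+$ and $\Lambda=\|\lambda^*\|+\sqrt{e^cB(\lambda^*)}$. Then*

$$
\mathbb E\|\lambda_t\|^2\le\Lambda^2\qquad(1\le t\le T+1). \tag{7}
$$

*Proof:* See Appendix B.

The sub-optimality now follows from (6) at $\lambda=0$, and the violation follows from summing (3).

**Theorem 1.** *Let Assumptions 1–6 hold and let $\delta\ge0$. Run (2)–(3) for $T\ge2\delta$ steps with $\epsilon=1/\sqrt T$. Then*

$$
\sum_{t=1}^T\mathbb E\big[F(x_t)-F(x^*)\big]\le\frac{B(0)+c\Lambda^2}{2}\sqrt T+\tau L_fR, \tag{8}
$$

$$
\sum_{(i,j)\in\mathcal E}\mathbb E\Bigg[\Big[\sum_{t=1}^T\Big(h^{ij}\big(x^i_{[t]_i},x^j_{[t]_j},\theta^i_{[t]_i},\theta^j_{[t]_j}\big)-\gamma_{ij}\Big)\Big]_+\Bigg]\le(1+\delta)\Lambda\sqrt{MT}. \tag{9}
$$

*The constants do not depend on $T$. In particular, the $\mathcal O(\sqrt T)$ and $\mathcal O(T^{3/4})$ bounds of [1, Theorem 1] hold.*

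*Proof:* See Appendix C.

The proof in [1] needs $\delta$ to exceed a threshold of order $\tau^2$. In the corresponding regime $\delta\ge K$ we have $c=0$, so the exponential factor disappears and the constant in (8) is quadratic in $\tau$, as it is there. Smaller values of $\delta$ affect the constants but not the rates.

The order in (9) cannot be improved. If $h^{ij}-\gamma_{ij}=\theta^i+\theta^j$, with standard normal data and no delay, each edge contributes exactly $\sqrt{T/\pi}$.

## V. Conclusion

We derived the convergence theorem of [1] from one inequality, obtained by comparing each step with the start of its delay window. The projection absorbs the delay error, and the optimal multiplier keeps the dual iterates bounded in mean square. As a result, both the time-averaged sub-optimality and the time-averaged violation are at most $\mathcal O(1/\sqrt T)$, with or without dual regularization.

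## Appendix 0: Derivation of the Moment Bound

We use the textbook argument that convex functions are locally Lipschitz. Within the region where convexity and Assumption 3 hold, choose a polytope $P$ containing all points within some distance $r>0$ of $\mathcal X^N$. Call its vertices $v_1,\dots,v_J$.

Let $\varphi$ be $f_t$ or an entry of $h_t$. For $x\in\mathcal X^N$ and a unit vector $u$, convexity gives

$$
r\langle\nabla\varphi(x),u\rangle\le\varphi(x+ru)-\varphi(x)\le\max_k\varphi(v_k)-\varphi(x)\le\operatorname{diam}(P)\max_k\|\nabla\varphi(v_k)\|.
$$

Denote the right side by $rW$. Then $\|\nabla\varphi\|\le W$ and $|\varphi|\le|\varphi(x^*)|+RW$ throughout $\mathcal X^N$. By Assumptions 3 and 4, $G_t$ is therefore dominated by a fixed square-integrable function of $\theta_{[t]}$. That sample is independent of $\mathcal F_s$, which gives (5). ∎

**Remark 3** (not used in the proofs). No range for $x$ is specified in Assumption 3 of [1]. Restricting it to fixed points of $\mathcal X^N$, so that it covers neither the iterates nor a neighborhood, would make the theorem of [1] false.

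To see this, take two nodes, the unit ball $\mathcal X\subset\mathbb R^{17}$, $f=0$, and $x_1=0$. Node 2 observes independent $A$ and $u$, where $u$ is uniform on the unit sphere, $A\ge1$, and $\mathbb EA^2<\infty=\mathbb EA^3$. Put

$$
w=A(1-\langle u,x^1\rangle),\qquad h^{12}=h^{21}=w+A^3[1-w]_+^2,\qquad\gamma=\mathbb EA+1.
$$

For fixed $x^1\in\mathcal X$ and given $A$, the event $w<1$ has probability $\mathcal O(A^{-8})$. On that event the second summand and its gradient are at most $2A^4$ in size. Hence both moment bounds hold on $\mathcal X^2$, and $(x^*,\lambda^*)=(0,0)$ is optimal.

Let node 1 have no delay, and let node 2 use its first sample in steps 1, 2, and 3. Then $x^1_3=\mathcal P_{\mathcal X}\big[2\epsilon^2A[A-\gamma]_+u\big]$. For all large $A$ this equals $u$, where $h^{12}=A^3$. Since $h^{12}\ge0$ on $\mathcal X^2$, the expected violation is infinite for every $T\ge3$.

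## Appendix A: Proof of Lemma 1

Put $m=\tau+1$ and, with $s=s(t)$,

$$
\mu_t=\rho^{t-s}\lambda_s,\qquad S_t=\sum_{k=s}^{t-1}G_k,\qquad d_t=\max\big\{\|x_{t+1}-y_t\|,\ \|y_t-x_s\|\big\}\le R.
$$

*The delay window.* Since $\rho\lambda_k\ge0$, update (3) gives $\|\lambda_{k+1}-\rho\lambda_k\|\le\epsilon G_k$. Hence

$$
\|\lambda_t-\mu_t\|\le\epsilon S_t. \tag{10}
$$

The $i$th block of $x_{t+1}-y_t$, or of $y_t-x_s$, is a sum of at most $m$ increments $x^i_{k+1}-x^i_k$ with $s\le k\le t$. By Cauchy–Schwarz, $d_t^2\le m\sum_{k=s}^t\|x_{k+1}-x_k\|^2$. Each $k$ lies in at most $m$ windows, so

$$
\sum_{t=1}^n\frac{d_t^2}{m^2}\le\sum_{t=1}^n\|x_{t+1}-x_t\|^2. \tag{11}
$$

*One step.* Let $g_t=\nabla_x\mathcal L_t(y_t,\lambda_t)$. The optimality condition for the projection in (2), followed by convexity at $y_t$, gives

$$
\begin{aligned}
\|x_{t+1}-x^*\|^2&-\|x_t-x^*\|^2+\|x_{t+1}-x_t\|^2\le2\epsilon\langle g_t,x^*-x_{t+1}\rangle\\
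&\le2\epsilon\big[\mathcal L_t(x^*,\lambda_t)-\mathcal L_t(y_t,\lambda_t)\big]+2\epsilon G_t(1+\|\lambda_t\|)d_t.
\end{aligned}\tag{12}
$$

For the dual step, use nonexpansiveness of $[\cdot]_+$, convexity of $\|\cdot\|^2$, and $\rho\ge\frac12$:

$$
\begin{aligned}
\|\lambda_{t+1}-\lambda\|^2&\le\big\|\rho\big(\lambda_t-\lambda+\epsilon h_t(y_t)/\rho\big)+(1-\rho)(-\lambda)\big\|^2\\
&\le\rho\|\lambda_t-\lambda\|^2+2\epsilon\big[\mathcal L_t(y_t,\lambda_t)-\mathcal L_t(y_t,\lambda)\big]+2\epsilon^2G_t^2+\epsilon^2\delta\|\lambda\|^2.
\end{aligned}\tag{13}
$$

When (12) and (13) are added, $\mathcal L_t(y_t,\lambda_t)$ cancels. We move the remaining terms back to time $s$, using convexity at $x_s$ and (10):

$$
\begin{aligned}
\mathcal L_t(y_t,\lambda)&\ge\mathcal L_t(x_s,\lambda)-G_t(1+\|\lambda\|)d_t,\\
\mathcal L_t(x^*,\lambda_t)&\le\mathcal L_t(x^*,\mu_t)+\epsilon G_tS_t,\\
\|\lambda_t\|d_t&\le\|\lambda_s\|d_t+\epsilon RS_t.
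\end{aligned}
$$

With $a_k=2+\|\lambda\|+\|\lambda_k\|$, the terms containing $d_t$ total

$$
2\epsilon G_ta_sd_t\le d_t^2/m^2+\epsilon^2m^2G_t^2a_s^2.
$$

Thus $U_t=\|x_t-x^*\|^2+\|\lambda_t-\lambda\|^2$ satisfies, on every sample path,

$$
\begin{aligned}
U_{t+1}-U_t&+2\epsilon\big[\mathcal L_t(x_s,\lambda)-\mathcal L_t(x^*,\mu_t)\big]\le\frac{d_t^2}{m^2}-\|x_{t+1}-x_t\|^2\\
&+\epsilon^2\Big[m^2G_t^2a_s^2+2G_t\big(G_t+(1+R)S_t\big)+\delta\|\lambda\|^2-\delta\|\lambda_t-\lambda\|^2\Big].
\end{aligned}\tag{14}
$$

*Expectations.* The multipliers are square integrable because $\|\lambda_t\|\le\epsilon\sum_{k<t}G_k$. The variables $x_s$, $a_s$, and $\mu_t\ge0$ are $\mathcal F_s$-measurable. Conditioning on $\mathcal F_s$ and using (4) and (5) gives

$$
\mathbb E\mathcal L_t(x_s,\lambda)=\mathbb E\mathcal L(x_s,\lambda),\qquad
\mathbb E\mathcal L_t(x^*,\mu_t)\le F(x^*),\qquad
m^2\,\mathbb E[G_t^2a_s^2]\le\tfrac K2\,\mathbb Ea_s^2.
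$$

By Cauchy–Schwarz, $\mathbb E[G_tG_k]\le\sigma^2$. So $2G_t(G_t+(1+R)S_t)$ has mean at most $2(1+R)m\sigma^2\le(1+R)K$.

Up to order, the list $s(1),\dots,s(n)$ is $1,\dots,n$ with at most $\tau$ entries replaced by $1$. Since $\lambda_1=0$, we have $a_1\le a_k$ for all $k$, and therefore

$$
\sum_{t=1}^na_{s(t)}^2\le\sum_{t=1}^na_t^2\le8n(1+\|\lambda\|)^2+2\sum_{t=1}^n\|\lambda_t-\lambda\|^2.
$$

Now sum (14) over $t\le n$. By (11), the first two terms on its right contribute at most zero. Taking expectations and using $U_1\le R^2+\|\lambda\|^2$, $\epsilon^2=1/T$, and $n\le T$ yields (6). ∎

## Appendix B: Proof of Lemma 2

Let $b_t=\mathbb E\|\lambda_t-\lambda^*\|^2$. By (4), inequality (6) at $\lambda=\lambda^*$ implies

$$
b_{n+1}\le B(\lambda^*)+\frac cT\sum_{t=1}^nb_t\qquad(0\le n\le T).
$$

Induction gives $b_{n+1}\le B(\lambda^*)(1+c/T)^n\le e^cB(\lambda^*)$. The triangle inequality in $L^2$ then gives (7). ∎

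## Appendix C: Proof of Theorem 1

Take $\lambda=0$ and $n=T$ in (6), and apply (7):

$$
2\epsilon\sum_{t=1}^T\mathbb E\big[F(x_{s(t)})-F(x^*)\big]\le B(0)+c\Lambda^2.
$$

After reordering, $\sum_tF(x_{s(t)})$ and $\sum_tF(x_t)$ differ in at most $\tau$ terms, each by at most $L_fR$. This proves (8).

Next, (3) gives $\epsilon h_t(y_t)\le\lambda_{t+1}-\rho\lambda_t$ entrywise. Summing over $t$,

$$
\epsilon\sum_{t=1}^Th_t(y_t)\le\lambda_{T+1}+\frac\delta T\sum_{t=1}^T\lambda_t.
$$

The right side is nonnegative, so it also bounds the positive part of the left side. Add the $M$ entries and take expectations. Since (7) gives $\mathbb E\|\lambda_t\|_1\le\sqrt M\Lambda$, we obtain (9). ∎
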